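# Quickest Search for Rare Anomalies over Sequences with Stationary Gaussian Means

Claude

*Autonomous unpublished manuscript*

**Abstract—** Infinitely many data sequences are available, each consisting of measurements of its own mean in Gaussian noise. The means form a stationary Gaussian process with a known law. A sequence is anomalous if its mean exceeds a high level, an event of probability $p$. This paper studies the factor by which correlation reduces the minimal average delay of finding one anomalous sequence, as $p\to0$ with the noise level and error probability fixed. For every moving-average process whose squared coefficients have polynomially decaying tail sums, this factor is bounded above and below by a single functional of the covariance, evaluated at two levels whose ratio is $O(\log\log(1/p))$. For covariances with exponential or stretched-exponential decay, the factor is found with its exact constant. For a Gauss–Markov chain with coefficient $\rho\ne0$ it is asymptotic to $\log\log(1/p)/\log(1/|\rho|)$. A search that never moves backward attains half of this, and linear search attains no first-order gain. For convex covariances of order $k^{-\alpha}$, the exact order of the factor is found, with a phase transition at $\alpha=1/2$.

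**Index Terms—** Anomaly detection, Gaussian processes, long memory, quickest search, sequential sampling.

## I. INTRODUCTION

Quickest search is the problem of finding one anomalous data stream among many with as few measurements as possible. It models the search for a usable radio channel, a contaminated site in a sensor field, or a defective stretch of a production run. Neighboring streams in these applications are dependent, so a measurement of one says something about others. The basic question is how much delay this dependence can save.

For independent sequences drawn from two known distributions, a renewal procedure is optimal [2]–[4]. When anomalies have small probability $p$, the optimal delay is of order $1/p$ [5]. In the related scanning problem exactly one sequence is anomalous, and its Brownian version with a uniform prior is solved in [6].

Heydari, Tajer, and Poor [1] studied quickest search when the two distributions are assigned by a Markov chain. They considered linear search, which visits the sequences in order, and derived optimal or asymptotically optimal threshold rules. Their asymptotic regime is that of vanishing error probability, where the leading term of the delay is the time spent confirming the last sequence. That term does not depend on the correlation, and the benefit of using the correlation is assessed by simulation.

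A separate literature concerns the search for large values of a Gaussian process. Tight or nearly tight guarantees are known for certain processes on a bounded interval [7], [8]. On large domains, [9] bounds the ratio of the value found to the global maximum. For tree-indexed processes, [10] identifies the level that can be reached in polynomial time. To our knowledge, the optimal delay for reaching a high level of a correlated stationary process has not been determined, even for a Gauss–Markov chain.

This paper addresses that problem in the rare-anomaly regime of [5]. We replace the two-valued state of [1] by a real-valued Gaussian mean, so the results concern a different data model and do not contain those of [1]. The searcher may sample in any order. The *speed-up* $G$ compares the optimal delay with that for independent sequences.

Theorem 1 bounds $G$ on both sides by one functional of the covariance, for moving-average processes with a polynomial tail condition in any dimension. Theorems 2–4 treat specific classes. On the line, with $\ell=\log(1/p)$, they give the following.

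| Covariance $r_k$ | Speed-up $G$ |
|---|---|
| $\rho^{\lvert k\rvert}$, $0<\lvert\rho\rvert<1$ | $(1+o(1))\log\ell/\log(1/\lvert\rho\rvert)$ |
| convex, of order $k^{-\alpha}$, $\alpha>1/2$ | $\Theta(\ell^{1/(2\alpha)})$ |
| convex, of order $k^{-1/2}$ | $\Theta(\ell\log\ell)$ |
| convex, of order $k^{-\alpha}$, $0<\alpha<1/2$ | $\Theta(\ell^{1/\alpha-1})$ |
| convex, of order $(\log k)^{-\beta}$, $\beta>1$ | $\exp\Theta(\ell^{1/(1+\beta)})$ |

In every row the maximum of the process has the same limit law as for independent variables [11], so these differences are invisible to classical extreme value theory.

The main tool is a bound on the success probability of an arbitrary adaptive search in terms of non-adaptive linear prediction. The matching procedures use ideas from earlier work: renewal [2], screening before confirmation [13], and coarse-to-fine testing [14]. The term *sweep width* is borrowed from Koopman [12].

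## II. PROBLEM FORMULATION

### A. Data Model

The sequences are indexed by $\mathbb Z^d$, and $|k|$ denotes the maximum norm. Sequence $i$ consists of the variables
$$X^i_j=\theta_i+\sigma Z^i_j,\qquad j=1,2,\dots, \tag{1}$$
where $\sigma>0$ and the $Z^i_j$ are independent standard normal variables, independent of $\theta$. The process $\theta$ is centered, stationary and Gaussian, with known covariance $r_k=\mathbb E\{\theta_0\theta_k\}$. Throughout, $r_0=1$ and $r_k\to0$ as $|k|\to\infty$.

Sequence $i$ is *anomalous* if $\theta_i\ge u$. We set
$$p\triangleq\mathbb P(\theta_0\ge u),\qquad\text{so that}\qquad u^2\sim2\log(1/p). \tag{2}$$

### B. Sampling Model

Let $s_t$ be the index sampled at time $t$, and $Y_t$ the fresh measurement obtained. Let $\mathcal F_t$ be generated by the first $t$ measurements and an independent random seed. At each time $t\ge0$ the procedure uses $\mathcal F_t$ to take one of two actions.

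A1) *Detection:* stop, set $\tau=t$, and declare an index $\hat s$ anomalous.

A2) *Observation:* choose any index $s_{t+1}$ and sample it.

For $d=1$ we also consider two restricted classes. A procedure is *forward* if $s_1\le\dots\le s_\tau\le\hat s$. It is *linear*, as in [1], if $s_1=1$, $s_{t+1}-s_t\in\{0,1\}$ and $\hat s=s_\tau$.

### C. Performance Criterion

Fix $\delta\in(0,1)$. The optimal delay and the speed-up are
$$D(u)\triangleq\inf\big\{\mathbb E\{\tau\}:\ \mathbb P(\theta_{\hat s}<u)\le\delta\big\}, \tag{3}$$
$$G(u)\triangleq\frac{1-\delta}{p\,D(u)}. \tag{4}$$
For independent sequences $G(u)\to1$, as a special case of Theorem 2. Restricting (3) to forward or linear procedures defines $G_{\rm fwd}$ and $G_{\rm lin}$.

All limits are taken as $u\to\infty$ with $r$, $\sigma$ and $\delta$ fixed. The positive constants $c$ and $C$ do not depend on $u$ and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$ for large values of the argument.

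## III. GENERAL CORRELATION

### A. Sweep Width

An anomaly at index $0$ shifts the mean at index $k$ by about $ur_k$. On the other hand, a component of $\theta_0$ with standard deviation $1/u$ typically changes the probability of an anomaly by only a bounded factor. This suggests discarding such a component and counting the indices that feel the remaining shift. We define the *sweep width*
$$W(v)\triangleq\inf_{\operatorname{Var}\zeta\le v^{-2}}\ \sum_{k\in\mathbb Z^d}\min\big\{1,\ v^2\operatorname{Cov}(\theta_k,\theta_0-\zeta)^2\big\}, \tag{5}$$
where $\zeta$ is centered and jointly Gaussian with $\theta$. By projection, $\zeta$ may be taken in the closed linear span $\mathcal H$ of $\theta$. The function $W$ is nondecreasing, and the term $k=0$ shows that $W(v)\ge1$ for $v\ge2$. Taking $\zeta=0$ gives
$$W(v)\le W_0(v)\triangleq\sum_k\min\{1,v^2r_k^2\}. \tag{6}$$

A *design* $S$ is a finite multiset of indices, with one measurement for each element. For a Gaussian variable $Z$ independent of the noise, let $V_S(Z)$ be the variance of its conditional mean given these measurements. We write $V_S(x)=V_S(\theta_x)$. The map $Z\mapsto V_S(Z)^{1/2}$ is a seminorm bounded by the standard deviation. The covariance matrix of the measurements dominates $\sigma^2I$, so
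$$V_S(Z)\le\sigma^{-2}\sum_{i\in S}\operatorname{Cov}(\theta_i,Z)^2. \tag{7}$$
Define
$$\Gamma(v)\triangleq\sup_{S\ne\emptyset}\frac{\#\{x:V_S(x)\ge v^{-2}\}}{|S|}. \tag{8}$$

**Lemma 1:** For every $v>0$,
$$\Gamma(v)\le W_0(v/\sigma)\qquad\text{and}\qquad\Gamma(v)\le\frac{W(2v)}{\min\{1,\sigma^2\}}. \tag{9}$$

*Proof:* If $V_S(x)\ge v^{-2}$, then (7) gives $\sum_{i\in S}\min\{1,(v/\sigma)^2r_{i-x}^2\}\ge1$. Summing over $x$ proves the first bound.

For the second, take $\zeta\in\mathcal H$ with variance at most $(2v)^{-2}$, and let $\zeta_x$ be its translate by $x$. If $V_S(x)\ge v^{-2}$, then $V_S(\theta_x-\zeta_x)\ge(2v)^{-2}$. By (7),
$$\sum_{i\in S}\min\{1,(2v)^2\operatorname{Cov}(\theta_i,\theta_x-\zeta_x)^2\}\ge\min\{1,\sigma^2\}.$$
Sum over $x$ and minimize over $\zeta$. ∎

### B. Lower Bound on the Delay

Let $g_j\triangleq4^j/\big(8(j+1)^2(j+2)^2\big)$, which is at least $1/72$, and define
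$$\mathcal E(\lambda,b)\triangleq\sum_{j\ge0}e^{-b^2\lambda^2g_j}\,\Gamma(2^{j+1}\lambda u). \tag{10}$$

**Lemma 2:** Let $u\ge2$, $\lambda>0$ and $b\ge36/\lambda^2$. Consider any procedure with $\mathbb E\{\tau\}<\infty$, and let $S=\{s_1,\dots,s_\tau\}$. Let $N$ be the number of indices $x$ with $V_S(x)\ge(\lambda u)^{-2}$. Then
$$\mathbb P(\theta_{\hat s}\ge u)\le p\,e^b\big(1+\mathbb E\{N\}+\mathbb E\{\tau\}\,\mathcal E(\lambda,b)\big). \tag{11}$$
For a forward procedure, $N$ need count only those $x$ for which the samples at indices at most $x$ already explain this variance.

*Proof:* See Appendix A.

Since $N\le\tau\,\Gamma(\lambda u)$, it follows that whenever $pe^b\to0$,
$$G(u)\le(1+o(1))\,e^b\big(\Gamma(\lambda u)+\mathcal E(\lambda,b)\big). \tag{12}$$

### C. Search by Repeated Trials

A *trial* operates on a set $Q$ of at most $e^u$ indices. It takes at most $e^u$ samples from $Q$ and then nominates a subset of $Q$. It has *cost* $n$ and *yield* $h$ if the expected number of samples plus nominations is at most $n$ and
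$$\sum_{x\in Q}\mathbb P(x\text{ is nominated}\mid\theta_x\ge u)\ge h.$$

**Algorithm 1** Search by Repeated Trials

1. Run the trial on a new translate of $Q$, far from the previous ones.
2. Take the nominated indices in turn and sample each once.
3. If that sample is at least $u/2$, take $\lceil e^{10u}\rceil$ further samples of the same index. If their average is at least $u$, stop and declare the index.
4. If no index was declared, return to Step 1. After $\lceil p^{-2}\rceil$ unsuccessful trials, stop and guess.

**Lemma 3:** If for each large $u$ there is a trial with cost $n\ge1$ and yield $h\ge1/4$, then $G(u)\ge(1-o(1))\,h/n$.

*Proof:* See Appendix B.

All our trials are built from the following test.

**Lemma 4:** Let $T$ be a standard normal statistic, jointly Gaussian with $\theta_x$, and let $\kappa>0$. Say that $T$ *passes at strength $\kappa$* if $T\ge\kappa u/2$. This has probability at most $e^{-\kappa^2u^2/8}$. If $\operatorname{Cov}(T,\theta_x)\ge\kappa$, then given $\theta_x\ge u$ the test fails with probability at most $e^{-\kappa^2u^2/8}$.

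*Proof:* The first claim is the Gaussian tail bound. For the second, write $T=\kappa'\theta_x+\sqrt{1-\kappa'^2}\,Z$ with $\kappa'\ge\kappa$ and $Z$ independent of $\theta_x$. Failure requires $Z<-\kappa u/2$. ∎

### D. The Speed-Up

Consider moving averages of independent standard normal variables $\xi_j$ such that, for some $A,\gamma>0$,
$$\theta_i=\sum_{j\in\mathbb Z^d}\psi_j\xi_{i+j},\qquad\sum_{|j|>K}\psi_j^2\le AK^{-\gamma}\quad\text{for all }K\ge1. \tag{13}$$
No sign or monotonicity condition is imposed. The class contains the stationary ARMA and fractional ARIMA processes [15].

**Theorem 1 (General Law):** Under (13) there is a constant $C$ such that, for all large $u$,
$$\frac1C\,W\Big(\frac{u}{C\sqrt{\log u}}\Big)\ \le\ G(u)\ \le\ C\,W\big(Cu\sqrt{\log u}\big). \tag{14}$$
Moreover, $W$ grows at most polynomially.

*Proof:* See Appendix C.

Consequently $\log G(u)/\log u$ and $\log W(u)/\log u$ have the same upper and lower limits, and under (13) the speed-up is at most a power of $\log(1/p)$. The left side of (14) is achieved by trials that choose all their samples in advance.

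**Corollary 1 (Short Memory):** If (13) holds and the spectral density is bounded, then $cW_0(u)/\log u\le G(u)\le CW_0(u)$ for large $u$.

*Proof:* We have $W_0(tv)\le t^2W_0(v)$ for $t\ge1$. The upper bound therefore follows from (9) and (12) with $b=1$ and $\lambda=6$. A bounded spectral density gives $\sum_k\operatorname{Cov}(\theta_k,\zeta)^2\le C\operatorname{Var}\zeta$. Hence $W_0\le2W+C$, and (14) gives the lower bound. ∎

## IV. RAPIDLY DECAYING CORRELATION

When $W_0$ varies slowly enough, the delay can be determined to first order.

**Theorem 2 (Exact Speed-Up):** Suppose that $\sum_kr_k^2<\infty$ and
$$W_0(u/\log u)\sim W_0(u). \tag{15}$$

1) In every dimension, $G(u)\sim W_0(u)$.
2) If $d=1$, then $G_{\rm fwd}(u)\sim(W_0(u)+1)/2$.
3) If $d=1$ and $|r_k|=O(|k|^{-\gamma})$ for some $\gamma>0$, then $\limsup G_{\rm lin}(u)\le1$.

*Proof:* See Appendix D.

For example, suppose that $\log(1/|r_k|)\sim(\|k\|_2/L)^\beta$ for some $L,\beta>0$. This includes sampled Matérn and squared-exponential covariances. Counting lattice points in a ball gives $W_0(u)\sim\omega_dL^d(\log u)^{d/\beta}$, where $\omega_d$ is the volume of the unit ball. Thus (15) holds. The case $d=\beta=1$ includes the Gaussian counterpart of the homogeneous chain in [1].

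**Corollary 2 (Gauss–Markov Chain):** If $d=1$ and $r_k=\rho^{|k|}$ with $0<|\rho|<1$, then
$$D(u)\sim\frac{(1-\delta)\log(1/|\rho|)}{p\,\log\log(1/p)}.$$
The best forward procedure takes asymptotically twice as long. Every linear procedure with error probability at most $\delta$ has average delay at least $(1-\delta-o(1))/p$.

The leading term depends on neither the noise level nor the sign of the dependence. The restriction to linear search costs an unbounded factor.

## V. SLOWLY DECAYING CORRELATION

In this section $d=1$ and $r$ is *convex*, meaning that $r_{k-1}+r_{k+1}\ge2r_k$ for $k\ge1$. Such a covariance is nonnegative and nonincreasing on $k\ge0$.

**Lemma 5:** Let $r$ be convex and $v\ge1$, and let $K$ be the least $k\ge0$ with $r_k\le1/(2v^2)$. Then $W(v)\le4\sum_{0\le k<K}\min\{1,v^2r_k^2\}$.

*Proof:* Let $R=2K$. Define $r'_k=r_k$ for $|k|\ge R$, and $r'_k=r_R+(R-|k|)(r_R-r_{R+1})$ otherwise. Both $r'$ and $r-r'$ are even, nonnegative, convex on $k\ge0$, and tend to zero. By Pólya's criterion [16, Sec. I.4], every such sequence is positive definite.

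We may therefore write $\theta$ as a sum of independent stationary processes with covariances $r'$ and $r-r'$. Let $\zeta$ be the first of them at index $0$. Convexity gives $K(r_R-r_{R+1})\le r_K-r_R$, so $\operatorname{Var}\zeta=r'_0\le2r_K\le v^{-2}$. Moreover, $\operatorname{Cov}(\theta_k,\theta_0-\zeta)=r_k-r'_k$ lies in $[0,r_k]$ and vanishes for $|k|\ge2K$. Monotonicity of $r$ gives the claim. ∎

### A. Polynomial Decay

Suppose that for some integer $B\ge2$,
$$r_{Bk}\le r_k/2\qquad\text{for all }k\ge1, \tag{16}$$
and define
$$W_*(u)\triangleq\sum_{k:\ u^2r_k\ge1}\min\{1,u^2r_k^2\}. \tag{17}$$

**Theorem 3 (Exact Order):** If $r$ is convex and satisfies (16), then $G(u)\asymp W_*(u)$.

*Proof:* See Appendix E.

Any covariance of order $k^{-\alpha}$ satisfies (16) for large $B$. Evaluating (17) gives the following.

**Corollary 3 (Phase Transition):** If $r$ is convex and $r_k\asymp k^{-\alpha}$, then
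$$G(u)\asymp\begin{cases}u^{1/\alpha},&\alpha>1/2,\\ u^2\log u,&\alpha=1/2,\\ u^{2/\alpha-2},&0<\alpha<1/2.\end{cases}$$

For $\alpha>1/2$, a single sample detects an anomaly at a distance of order $u^{1/\alpha}$, and pooling weaker signals does not improve the order. For $\alpha<1/2$, it is better to pool about $u^2$ samples over a block of length $u^{2/\alpha}$. Fractionally differenced noise [15] with Hurst index $H\in(1/2,1)$ has a convex covariance with $\alpha=2-2H$, so its transition occurs at $H=3/4$.

### B. Logarithmic Decay

Without polynomial decay, the speed-up can exceed every power of $\log(1/p)$.

**Theorem 4:** If $r$ is convex and $r_k\asymp(\log k)^{-\beta}$ with $\beta>1$, then $\log G(u)\asymp u^{2/(1+\beta)}$.

*Proof:* See Appendix F.

## VI. MULTIPLE SAMPLING

Suppose that up to $M$ distinct sequences can be sampled at each time step. Let $D_M(u)$ be the optimal expected number of steps, and let $G_M(u)\triangleq(1-\delta)/(pMD_M(u))$.

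**Corollary 4:** If $M\le p^{-1+\epsilon}$ for some fixed $\epsilon>0$, then the statements about $G$ in Theorems 1–4 also hold for $G_M$.

*Proof:* Taking the samples one at a time shows that $G_M\le G$. Conversely, assign the trials of Algorithm 1, in order, to the sensors as they become free, and return the same answer as the serial procedure. Each trial starts no later than $1/M$ times the total length of the earlier trials. Including confirmation, it lasts at most $e^{12u}$ steps. Since $h\le e^u$ and $n\ge1$, we have $Me^{12u}=o(n/(ph))$. Hence Lemma 3 holds for $G_M$, and all our lower bounds on $G$ come from that lemma. ∎

## VII. CONCLUSION

For sequences with stationary Gaussian means, the value of correlation in the search for a rare anomaly has been related to a prediction problem: how many means can be predicted, per sample, with explained variance $u^{-2}$. This gives two-sided bounds under (13), the exact constant under (15), and the exact order for convex covariances satisfying (16). Closing the gap in (14) for irregular covariances and finding the constants in Corollary 3 remain open. The case $\beta\le1$ of Theorem 4 is not treated here.

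## APPENDIX A
## PROOF OF LEMMA 2

Fix $x$. For $t\le\tau$, the posterior law of $\theta_x$ is $\mathcal N(m_t,1-V_t)$, where $V_t=V_{\{s_1,\dots,s_t\}}(x)$. On $\{t<\tau\}$, the variable $V_{t+1}$ is $\mathcal F_t$-measurable, and $m_{t+1}-m_t$ is conditionally $\mathcal N(0,V_{t+1}-V_t)$. We first show that
$$\mathbb P(\theta_x\ge u\mid\mathcal F_t)\le p\,e^{2um_t^+}. \tag{18}$$
Let $\bar\Phi$ be the standard normal tail. If $m_t\le u$, the left side is at most $\bar\Phi(u-m_t^+)$. The function $\log\bar\Phi$ is concave, and its slope at $u$ has magnitude at most $u+1/u\le2u$, which gives (18). If $m_t>u$, the right side exceeds $pe^{2u^2}\ge1$.

Let $w_j=(2^j\lambda u)^{-2}$. Let $\nu_j$ be the first $t<\tau$ with $V_{t+1}\ge w_j$, and set $\nu_j=\tau$ if there is none. These are stopping times, with $\nu_{j+1}\le\nu_j$ and $V_{\nu_j}<w_j$. Define
$$B_j(x)=\{\nu_j<\tau\}=\{V_\tau\ge w_j\},\qquad A(x)=B_0(x)\cup\{\nu_0=\tau,\ \hat s=x\}.$$
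The event $A(x)$ belongs to $\mathcal F_{\nu_0}$ and contains $\{\hat s=x\}$. By (18),
$$\mathbb P(\hat s=x,\ \theta_x\ge u)\le p\,\mathbb E\big\{e^{2um_{\nu_0}^+};A(x)\big\}. \tag{19}$$

Since $\tau$ is finite, $V_{\nu_j}$ and $m_{\nu_j}$ vanish for all large $j$. Thus $m_{\nu_0}=\sum_{j\ge0}\Delta_j$, where $\Delta_j=m_{\nu_j}-m_{\nu_{j+1}}$. Let $q_j=1/((j+1)(j+2))$ and $Z_j=2u\Delta_j/q_j$. The $q_j$ sum to one, so convexity gives
$$e^{2um_{\nu_0}^+}\le\sum_jq_je^{Z_j^+}\le e^b+\sum_je^{Z_j}\mathbf 1(Z_j>b). \tag{20}$$

The increment $\Delta_j$ vanishes outside $B_{j+1}(x)$, which belongs to $\mathcal F_{\nu_{j+1}}$. Its accumulated conditional variance is less than $w_j$. Optional stopping of the exponential martingale therefore gives, for $a>0$,
$$\mathbb E\{e^{aZ_j}\mid\mathcal F_{\nu_{j+1}}\}\le e^{a^2\kappa_j^2/2},\qquad\kappa_j^2=\frac{4u^2w_j}{q_j^2}=\frac1{2\lambda^2g_j}\le b.$$
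Take $a=b/\kappa_j^2\ge1$. Then $e^{Z_j}\mathbf 1(Z_j>b)\le e^{b+a(Z_j-b)}$, and hence
$$\mathbb E\{e^{Z_j};Z_j>b\}\le e^{b-b^2\lambda^2g_j}\,\mathbb P(B_{j+1}(x)). \tag{21}$$

Substitute (20) and (21) into (19) and sum over $x$. The bounds
$$\sum_x\mathbf 1_{A(x)}\le N+1,\qquad\sum_x\mathbf 1_{B_{j+1}(x)}\le\tau\,\Gamma(2^{j+1}\lambda u)$$
give (11).

For a forward procedure, replace $B_0(x)$ in the definition of $A(x)$ by $B_0(x)\cap\{s_{\nu_0+1}\le x\}$. The resulting event still belongs to $\mathcal F_{\nu_0}$ and contains $\{\hat s=x\}$. This proves the last claim. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Imagine that Steps 2 and 3 are performed for every $x\in Q$, whether or not it is nominated. Let $C_x$ be the event that they accept $x$. For large $u$,
$$\mathbb P\big(C_x\,\triangle\,\{\theta_x\ge u\}\big)\le pe^{-u^2/(8\sigma^2)}+\mathbb P(|\theta_x-u|\le e^{-3u})+2e^{-e^{4u}/(2\sigma^2)}\le pe^{-2u}.$$
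Thus some confirmation in $Q$ is wrong with probability at most $pe^{-u}$.

Let $\bar r=\sup_{k\ne0}r_k$. We have $\bar r<1$, because $r_k\to0$ and $r_k=1$ would force $r_{mk}=1$ for all $m$. Bounding the tail of $\theta_x+\theta_y$ gives
$$\sum_{x\ne y\in Q}\mathbb P(\theta_x\ge u,\ \theta_y\ge u)\le e^{2u}e^{-u^2/(1+\bar r)}\le pe^{-u}.$$
By Bonferroni's inequality, one pass through Steps 1–3 ends in a declaration with probability at least $p(h-2e^{-u})$. It ends in a wrong declaration with probability at most $pe^{-u}$. Its expected length is at most
$$n+e^u\lceil e^{10u}\rceil e^{-u^2/(8(1+\sigma^2))}=n+o(1).$$
If different translates were independent, Algorithm 1 would therefore have error probability $o(1)$ and average delay at most $(1+o(1))\,n/(ph)$.

For fixed $u$, the algorithm involves finitely many means and boundedly many samples. Its conditional error probability and conditional average delay are bounded functions of these means, continuous except where a mean equals $u$. As the translates move apart, the joint law of the means converges weakly to that of independent translates. Sufficient spacing thus gives the same bounds.

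Finally, guess without sampling with probability $\delta-o(1)$, and run Algorithm 1 otherwise. This meets the error constraint and multiplies the delay by $1-\delta+o(1)$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

Write $\theta^K_x=\sum_{|j|\le K}\psi_j\xi_{x+j}$. By the Cauchy–Schwarz inequality, $\sum_{|j|\le K}|\psi_j|\le(2K+1)^{d/2}$.

*Step 1: The upper bound.* In (5), take $\zeta=\theta_0-\theta_0^K$ with $K=\lceil(Av^2)^{1/\gamma}\rceil$. Young's convolution inequality gives $W(v)\le v^2(2K+1)^d$. Hence both $W(v)$ and $\Gamma(v)$ are $O(v^{a_0})$ for some $a_0$.

Apply (12) with $b=1$ and $\lambda=C\sqrt{\log u}$, where $C^2>72a_0$. Since $g_j\ge1/72$ and $g_j$ grows exponentially, $\mathcal E(\lambda,1)\to0$. Lemma 1 now gives the right side of (14).

*Step 2: Reduction of the lower bound.* Set
$$v=\frac{u}{C\sqrt{\log u}},\qquad w=W(v),\qquad\kappa^2=\frac1{32(2+\sigma^2)v^2}.$$
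If $w\le128$, the trial that nominates a single index suffices. Otherwise we construct a set $Q$ with $w/2\le|Q|\le v^{O(1)}$ and a random design $S\subset Q$ such that
$$\mathbb E|S|\le128|Q|/w,\qquad\mathbb E\,\#\{x\in Q:V_S(x)\ge\kappa^2/16\}\ge|Q|/2. \tag{22}$$

Given (22), sample $S$. Nominate $x$ if $V_S(x)\ge\kappa^2/16$ and its standardized posterior mean passes at strength $\kappa/4$. Since $w=O(u^{a_0})$, we have $e^{-\kappa^2u^2/128}\le1/w$ when $C$ is large. By Lemma 4, this trial has cost $129|Q|/w$ and yield $|Q|/4$. Lemma 3 then gives the left side of (14).

Let $\Lambda=\{k:|r_k|>1/v\}$. If $|\Lambda|\ge w/2$, then (22) holds with $S=\{0\}$ and any $Q\subset\Lambda$ of size $\lceil w/2\rceil$ that contains $0$. Assume from now on that $|\Lambda|<w/2$.

*Step 3: A linear filter.* We claim that some finitely supported vector $a$, vanishing on $\Lambda$, satisfies
$$\sum_ka_kr_k=1,\qquad\|a\|_2\le\frac{2v}{\sqrt w},\qquad\operatorname{Var}\Big(\sum_ka_k\theta_k\Big)\le v^2. \tag{23}$$
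Equip $\ell^2(\Lambda^c)\oplus\mathcal H$ with the norm $\big(\sqrt w\,\|a\|_2/2+\sqrt{\operatorname{Var}Z}\big)/v$. If (23) fails, the functional $(a,\sum_ka_k\theta_k)\mapsto\sum_ka_kr_k$ has norm at most one.

By the Hahn–Banach theorem, it then extends to a functional $(a,Z)\mapsto\langle a,f\rangle+\operatorname{Cov}(Z,\zeta)$ with $\|f\|_2\le\sqrt w/(2v)$ and $\operatorname{Var}\zeta\le v^{-2}$. This means that $\operatorname{Cov}(\theta_k,\theta_0-\zeta)=f_k$ for $k\notin\Lambda$. Hence $W(v)\le|\Lambda|+w/4<w$, a contradiction.

*Step 4: A random design.* Let $Q$ be a cube of side $L$. Form $S'$ by including each index of $Q\cup(Q+\operatorname{supp}a)$ independently with probability $\eta=128/w$. Write $Y(i)$ for the measurement at index $i$, and for $x\in Q$ set
$$T_x=\eta^{-1}\sum_{k:\,x+k\in S'}a_kY(x+k).$$
As a function of the design, $\operatorname{Cov}(T_x,\theta_x\mid S')$ has mean one. Its variance is at most $\eta^{-1}\sum_ka_k^2r_k^2\le1/32$, because $|r_k|\le1/v$ off $\Lambda$. Also,
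$$\mathbb E\operatorname{Var}(T_x\mid S')\le v^2+(1+\sigma^2)\|a\|_2^2/\eta\le(2+\sigma^2)v^2.$$
By the inequalities of Chebyshev and Markov, with probability at least $3/4$ the covariance is at least $1/2$ and the variance is at most $8(2+\sigma^2)v^2$. Therefore
$$\mathbb P\big(V_{S'}(x)\ge\kappa^2\big)\ge3/4. \tag{24}$$

*Step 5: Localization.* The support of $a$ may be very large. We show that $S=S'\cap Q$ is nearly as informative as $S'$ for a polynomial $L$.

Fix $S'$. Let $Y_{\rm in}$ and $Y_{\rm out}$ be its measurements inside and outside $Q$, and let $\xi_Q=(\xi_j)_{j\in Q}$. Let $U$ be the finite vector of contributions of $(\xi_j)_{j\notin Q}$ to the sampled means. The vectors $U$ and $\xi_Q$ are independent, and the measurements are independent given both. The chain rule for mutual information gives
$$\begin{aligned}I(\xi_Q;Y_{\rm out}\mid Y_{\rm in})&\le I(\xi_Q;U\mid Y_{\rm in})+I(\xi_Q;Y_{\rm out}\mid Y_{\rm in},U)\\&\le I(U;Y_{\rm in}\mid\xi_Q)+I(\xi_Q;Y_{\rm out}\mid U).\end{aligned}$$
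The information carried by a Gaussian channel is at most the signal energy divided by $2\sigma^2$. In each of the last two terms, that energy is at most $\sum_j\psi_j^2\,|Q\setminus(Q-j)|\le|Q|\beta_L$, where
$$\beta_L\triangleq\sum_j\psi_j^2\min\{1,d|j|/L\}\le dL^{-1/2}+AL^{-\gamma/2}.$$

Let $P_1$ and $P_2$ be the posterior covariance matrices of $\xi_Q$ under $S$ and $S'$, so that $0\prec P_2\preceq P_1\preceq I$. By concavity of $\log\det$,
$$\operatorname{tr}(P_1-P_2)\le\operatorname{tr}\big(P_1^{-1}(P_1-P_2)\big)\le\log\frac{\det P_1}{\det P_2}=2I(\xi_Q;Y_{\rm out}\mid Y_{\rm in})\le\frac{2|Q|\beta_L}{\sigma^2}.$$

Choose $K=v^{O(1)}$ with $\operatorname{Var}(\theta_x-\theta_x^K)\le\kappa^2/16$. Let $Q^\circ$ consist of the $x$ with $x+[-K,K]^d\subset Q$. The linear map $\xi_Q\mapsto(\theta_x^K)_{x\in Q^\circ}$ has squared norm at most $(2K+1)^d$. Hence
$$\sum_{x\in Q^\circ}\big(V_{S'}(\theta_x^K)-V_S(\theta_x^K)\big)\le2(2K+1)^d|Q|\beta_L/\sigma^2.$$
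The summands are nonnegative. We can therefore choose $L=v^{O(1)}$, with $|Q|\ge w$, so that for every $S'$ at most $|Q|/4$ indices lie outside $Q^\circ$ or have a summand above $\kappa^2/4$.

For any remaining $x$ with $V_{S'}(x)\ge\kappa^2$, we obtain in turn
$$V_{S'}(\theta_x^K)\ge9\kappa^2/16,\qquad V_S(\theta_x^K)\ge\kappa^2/4,\qquad V_S(x)\ge\kappa^2/16.$$
Together with (24) and $\mathbb E|S|=\eta|Q|$, this proves (22). ∎

## APPENDIX D
## PROOF OF THEOREM 2

By (15) and monotonicity, $W_0(tu)\sim W_0(u)$ for every fixed $t>0$. In particular, $W_0(u)=u^{o(1)}$.

*Achievability.* Let $v=u/\log u$ and $Q=\{k:|r_k|\ge1/v\}$. Then
$$0\le W_0(v)-|Q|\le\tfrac43\big(W_0(v)-W_0(v/2)\big),$$
so $|Q|\sim W_0(u)$.

Take one sample $Y$ at index $0$. Nominate $x\in Q$ if $\operatorname{sign}(r_x)Y/\sqrt{1+\sigma^2}$ passes at strength $1/(v\sqrt{1+\sigma^2})$. Both error probabilities in Lemma 4 are at most $e^{-c(\log u)^2}=o(1/|Q|)$. The trial thus has cost $1+o(1)$ and yield $(1-o(1))|Q|$, and Lemma 3 applies.

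For forward search, use the $(|Q|+1)/2$ nonnegative indices of $Q$. Take the nominations and the translates in increasing order.

*Converse.* By Lemma 1, $\Gamma(2^{j+1}\lambda u)\le4^{j+1}W_0(\lambda u/\sigma)$. Take $\lambda\ge11$ and $b=\lambda^{-1/2}$. Then
$$\mathcal E(\lambda,b)\le W_0(\lambda u/\sigma)\sum_j4^{j+1}e^{-\lambda g_j}\le Ce^{-\lambda/144}\,W_0(\lambda u/\sigma). \tag{25}$$
Let $u\to\infty$ in (12), and then let $\lambda\to\infty$. This proves part 1.

For a forward procedure, the proof of Lemma 1 restricted to $s_t\le x$ gives $N\le\tau(W_0(\lambda u/\sigma)+1)/2$. The same limits in (11) prove part 2.

For a linear procedure, take $\lambda=u$ and $b=u^{-1/2}$, so that (25) tends to zero. Let $K$ be the largest $k$ with $|r_k|>u^{-3}$. Then $K=u^{O(1)}$ and $\sum_{k>K}r_k^2\le u^{-6}W_0(u^3)$. All samples lie in $[1,\tau]$, so the forward count in Lemma 2 involves only $x\ge1$. Applying (7) to the indices $x>\tau+K$ gives
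$$N\le\tau+K+\tau u^4\sigma^{-2}\sum_{k>K}r_k^2=K+(1+o(1))\tau.$$
Since $pK\to0$, inequality (11) proves part 3. ∎

## APPENDIX E
## PROOF OF THEOREM 3

If $r_1=0$, the sequences are independent and Theorem 2 applies. Assume that $r_1>0$.

*Converse.* Let $v\ge1$ and $k\ge0$. By (16), the term of index $k$ in $W_*(2v)$ is at most the term of index $\lfloor k/B^2\rfloor$ in $W_*(v)$. Iterating this for the sums over $k\ge0$ gives
$$W_*(2^jv)\le2B^{2j}W_*(v). \tag{26}$$
Lemma 5 gives $W(v)\le4W_*(2v)$. Lemma 1 and (12), with $b=1$ and $\lambda=6$, now yield $G(u)\le CW_*(u)$.

*Choice of scales.* Define
$$F_v(R)=\sum_{k=0}^{R-1}\min\{1,v^2r_k^2\}.$$
The ratio $F_v(R)/R$ is nonincreasing in $R$, and $F_{v/2}\ge F_v/4$. Let $z_i=2^iz_0$ and $v_i=u/z_i$, where $z_0\ge1$ is a constant chosen below. Let $R_0$ be the largest power of two with $v_0^2r_{R_0}\ge1$. By (16), $R_0=u^{O(1)}$.

Given $R_i$, set $F_i=F_{v_i}(R_i)$. If $F_i<B^2z_i$, stage $i$ is the last one. Otherwise let $R_{i+1}$ be the largest power of two with $F_{v_i}(R_{i+1})\le F_i/B^2$. It exists because $F_{v_i}(1)\le1$.

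This choice gives $R_{i+1}\le R_i/B^2$ and $F_{v_i}(R_{i+1})\ge F_i/(2B^2)$. Hence the recursion terminates, and $r_{R_{i+1}}\ge4r_{R_i}$ by (16). At every stage, therefore,
$$v_i^2r_{R_i}\ge1,\qquad F_i\ge(8B^2)^{-i}F_0. \tag{27}$$
Also $F_0\ge W_*(v_0)/4\ge cW_*(u)$, by (26).

*The trial.* Start with the single block $[0,R_0)$. At a stage $i$ that is not the last, treat each surviving block $[y_0,y_0+R_i)$ as follows. Sample each index of $[y_0,y_0+2R_i)$ independently with probability $\eta_i=z_i/F_i$, and call the resulting design $S$. Partition the block into sub-blocks $J=[y,y+R_{i+1})$, and form
$$T_J=\sum_{\substack{R_{i+1}\le k<R_i\\ y+k\in S}}a_kY(y+k),\qquad a_k=\min\{1,v_ir_k\}.$$
The sub-block survives if the sum is nonempty and $T_J$, standardized given $S$, passes at strength
$$\kappa_i=\frac{\sqrt{z_i}}{4u\sqrt{3+\sigma^2}}.$$
At the last stage, nominate all indices in the surviving blocks. For the analysis, imagine that the tests are performed on every block, whether or not it survived.

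*Yield.* Fix $x\in J$. The sum of $a_k^2$ over $R_{i+1}\le k<R_i$ lies in $[F_i/2,F_i]$. For these $k$ we have $r_{y+k-x}\ge r_k\ge a_k/v_i$. Since $a_k\le1$, Chebyshev's inequality gives
$$\operatorname{Cov}(T_J,\theta_x\mid S)\ge\frac1{v_i}\sum_{k:\,y+k\in S}a_k^2\ge\frac{z_i}{4v_i}$$
with probability at least $1-8/z_i$.

By (27), $r_k\le\min\{1,v_i^2r_k^2\}$ for $0\le k<R_i$. Thus $\sum_{|k|<R_i}r_k\le2F_i$, and
$$\mathbb E\operatorname{Var}(T_J\mid S)\le(1+\sigma^2)\eta_iF_i+2\eta_i^2F_i^2\le(3+\sigma^2)z_i^2.$$
By Markov's inequality, the conditional variance is at most $(3+\sigma^2)z_i^3$ with probability at least $1-1/z_i$. The correlation of $T_J$ with $\theta_x$ is therefore at least $\kappa_i$ with probability at least $1-9/z_i$.

The designs are independent of $\theta$. By Lemma 4, an anomaly at $x$ is lost with conditional probability at most $\sum_i(9/z_i+e^{-cz_i})$. This is at most $1/2$ for large $z_0$, so the trial has yield $R_0/2$.

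*Cost.* At stage $i$, including the last stage, the expected cost per index of a surviving block is at most $2B^2z_i/F_i$. For $i\ge1$, a given block reaches stage $i$ with probability at most $e^{-cz_{i-1}}$. By (27), the total cost is at most
$$\frac{2B^2z_0R_0}{F_0}\Big(1+\sum_{i\ge1}(16B^2)^ie^{-c2^{i-1}z_0}\Big)\le\frac{CR_0}{F_0}.$$
Lemma 3, with $Q=[0,2R_0)$, gives $G(u)\ge cF_0\ge cW_*(u)$. ∎

## APPENDIX F
## PROOF OF THEOREM 4

Let $y=u^{2/(1+\beta)}$, and note that $y\le u$.

*Converse.* Lemmas 1 and 5 give $\Gamma(v)\le\exp(Cv^{2/\beta})$ for $v\ge1$. Take $\lambda=y^{-1/2}$ and $b=C'y$ with $C'\ge36$. Then $\Gamma(\lambda u)\le e^{Cy}$ and
$$\mathcal E(\lambda,b)\le\sum_{j\ge0}\exp\big(-y\,[C'^2g_j-C4^{(j+1)/\beta}]\big).$$
Since $\beta>1$, we can choose $C'$ so that $C'^2g_j\ge2C4^{(j+1)/\beta}$ for all $j$. The sum then tends to zero. As $pe^b\to0$, inequality (12) gives $\log G(u)=O(y)$.

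*Achievability.* For a small $\epsilon>0$, let $R=\lfloor e^{\epsilon y}\rfloor$, $Q=[0,R)$ and $m=\lceil1/r_R\rceil=u^{O(1)}$. Sample $m$ indices of $Q$ at mutual distances of at least $\sqrt R$, and let $T$ be the average of the measurements. For every $x\in Q$,
$$\operatorname{Cov}(T,\theta_x)\ge r_R,\qquad\operatorname{Var}T\le(1+\sigma^2)/m+r_{\lceil\sqrt R\rceil}\le Cr_R.$$
The correlation of $T$ with $\theta_x$ is thus at least $\kappa=c\sqrt{r_R}$. Moreover, $\kappa^2u^2\ge c\epsilon^{-\beta}y$, with $c$ independent of $\epsilon$.

Nominate all of $Q$ if the standardized $T$ passes at strength $\kappa$. For small $\epsilon$, both error probabilities in Lemma 4 are at most $1/R$. The trial has cost $m+1$ and yield $R/2$, so Lemma 3 gives $\log G(u)\ge(\epsilon-o(1))y$. ∎
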